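\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathrm{av}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Autocratic strategies that sustain full collusion in large-capacity Cournot oligopolies with any number of firms}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In the repeated Cournot oligopoly game, a firm can tie its profit to the average profit of its rivals by a zero-determinant (ZD) strategy.
Ueda, Yagi and Ichinose proved this for linear demand, without discounting, using strategies with two outputs.
Their fair strategy cannot reach the monopoly profit, and in their simulations it failed to lead two learning rivals to collusion.
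We consider markets with a common constant marginal cost, a non-increasing Lipschitz inverse demand that meets this cost at a single output, and capacities with which each firm can drive the price to zero.
Our main result is that, for any number of firms, a memory-one fair ZD strategy sustains the full monopoly outcome.
No coalition of rivals gains by deviating from this outcome, either without discounting or with a discount factor close to one.
Rivals who choose constant outputs from finite grids containing the collusive output, and who improve their long-run profits one at a time, always arrive at it.
We also find all linear relations between the firm's payoff and the rivals' average payoff that any strategy can enforce without discounting, and the least discount factor at which all those of a given slope survive.
Finally, we give a necessary and sufficient condition for the existence of ZD strategies in games with bounded payoffs and arbitrary action sets, which answers a question of the same authors.

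\section*{Author summary}
A firm that commits to a suitable rule can make sure that it earns as much as its average competitor, whatever the competitors do.
It was unclear whether such a rule could also organize a cartel of more than two firms, because a constraint on an average leaves each competitor free to profit at the expense of the others.
We show that it can, if the firms have equal unit costs and ample capacity.
There are two ways of keeping profits equal: matching the competitors' output, and pushing the price down to cost.
A firm can move between them without disturbing the equality, and can thereby reward restraint and punish overproduction.

\section{Introduction}
\label{sec:introduction}
In Cournot's model, firms choose quantities and the price falls with total output.
Each firm ignores the harm that its production does to the others, so the firms jointly earn less than a monopolist.
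Repetition lets them close this gap by threats of punishment \cite{Fri1971,Abr1986}.
That explanation of collusion presupposes that all firms have coordinated on one of many equilibria.

Zero-determinant (ZD) strategies, found by Press and Dyson \cite{PreDys2012}, require no coordination.
A single player imposes a linear relation on long-run payoffs, and an opponent who raises its own payoff then raises that of the ZD player as well.
The theory covers multiplayer social dilemmas \cite{HWTN2014} and arbitrary action sets \cite{McAHau2016}, where the strategies are also called autocratic.
For finite action sets, Ueda characterized their existence \cite{Ued2022b}.
For finite two-player games, Dimou and McAvoy characterized the relations enforceable with arbitrary memory, together with the minimal discount factor \cite{DimMcA2025}.
More recent work bounds the cumulative error of ZD and feedback strategies, again for finite action sets \cite{Ued2026a,Ued2026b}.

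In a Cournot duopoly whose linear price may become negative, Tit-for-Tat is a ZD strategy \cite{Ued2022}.
Ueda, Yagi and Ichinose \cite{UYI2025} treated $N$ firms with a linear price truncated at zero.
They classified the ZD strategies that use two outputs and relate the firm's payoff to the average payoff of its opponents.
Among these is a fair strategy, which makes the two payoffs equal.
In their simulations it led one adaptive opponent to the collusive output, but failed against two.
They left open whether more outputs allow more relations, and asked for an existence condition valid for infinite action sets.

This paper strengthens their theorem in two ways.
The main one concerns collusion.
For every $N$, and for a general class of demand functions, we construct a memory-one fair ZD strategy under which the industry can earn the monopoly profit and no coalition of opponents gains by leaving that outcome (Theorem~\ref{thm:main}).
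Opponents who choose constant outputs according to long-run profit have no other equilibrium (Theorem~\ref{thm:learning}).
In contrast, a fair strategy with two outputs in the model of \cite{UYI2025} always falls short of the monopoly profit, and for $N=2,3$ it falls short of the Cournot--Nash profit (Proposition~\ref{prop:ceiling}).
The second improvement concerns existence.
We extend the classification to all strategies and to a firm whose capacity differs from that of its rivals (Theorem~\ref{thm:class}), find the discount factors for which it persists (Theorem~\ref{thm:discount}), and answer the question on infinite action sets (Theorem~\ref{thm:general}).

The closest result on enforcing cooperation that we know is that of Li and Hao \cite{LiHao2019}, for the public goods game with two actions.
Several of our ingredients also have precedents.
Defending a market share goes back to Osborne \cite{Osb1976}, and temporary price wars appear in \cite{Abr1986}.
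Barlo, Carmona and Sabourian \cite{BCS2009} used rich action sets to carry information within one period of memory.
The unbeatable property of the competitive output is due to Vega-Redondo \cite{Veg1997}.
Our contribution is a rule that punishes and forgives while keeping the payoff relation on every play.

Section~\ref{sec:model} describes the market, and Section~\ref{sec:preliminaries} treats ZD strategies in general games.
Section~\ref{sec:results} states the results for the Cournot game, and Section~\ref{sec:adaptive} those on adaptive opponents.
Section~\ref{sec:discussion} discusses their scope.
All proofs are collected in Section~\ref{sec:methods}.

\section{Model}
\label{sec:model}
There are $N\geq2$ firms.
We single out firm $j$ and call the other $n:=N-1$ firms its opponents.
Firm $j$ produces $x\in[0,M]$, and opponent $k$ produces $y_k\in[0,M']$.
We write $\bm y:=(y_k)_{k\neq j}$ and $Y:=\sum_{k\neq j}y_k$.
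All firms have marginal cost $c>0$.
Throughout, the inverse demand $P:[0,\infty)\to[0,\infty)$ satisfies the following conditions.
\begin{itemize}
\item $P$ is non-increasing and Lipschitz with constant $b$.
\item $P(0)>c$, and the equation $P(X)=c$ has exactly one solution $D$.
\item $P(M)=P(M')=0$.
\end{itemize}
In terms of the margin $m(X):=P(X)-c$, the one-shot payoffs are
\begin{align}
 s_j=m(x+Y)\,x,\qquad s_k=m(x+Y)\,y_k,\qquad s_\av:=\frac1n\sum_{k\neq j}s_k .
\end{align}
The assumptions give $0<D<\min\{M,M'\}$.
The margin $m(X)$ has the sign of $D-X$, and $|m(X)|\leq b|X-D|$.
Hence
\begin{align}
 (X-D)\,m(X)\leq-m(X)^2/b .
 \label{eq:margin}
\end{align}
We fix a maximizer $X^*\in(0,D)$ of $Xm(X)$ and write $\Pi^*:=X^*m(X^*)$ for the monopoly profit.
No concavity is assumed.

The model of \cite{UYI2025} is the case $P(X)=\max\{a-bX,0\}$ with $M=M'\geq a/b$.
We call it the \emph{linear model}.
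There $D=(a-c)/b$, $\Pi^*=bD^2/4$, and the Cournot--Nash payoff is $bD^2/(N+1)^2$.

The game is repeated infinitely often and all outputs are observed.
Strategies may be random and may depend on the whole history, and the opponents may correlate their choices.
For a function $f$ of the outputs and $0<\delta<1$, we put
\begin{align}
 \langle f\rangle_T:=\frac1T\sum_{t=1}^T\E f(x_t,\bm y_t),\qquad
 \langle f\rangle_\delta:=(1-\delta)\sum_{t=1}^\infty\delta^{t-1}\E f(x_t,\bm y_t).
\end{align}

\section{Preliminaries}
\label{sec:preliminaries}
In this section the game is arbitrary.
The action $x$ of player $j$ lies in a measurable space $A_j$ with measurable singletons, the opponents' profile $\bm y$ lies in a measurable space $A_{-j}$, and $B(x,\bm y)$ is bounded and measurable.
Typically $B$ is an affine combination of payoffs.

\begin{definition}
A strategy of player $j$ \emph{enforces} $\langle B\rangle=0$ without discounting if $\langle B\rangle_T\to0$ against all strategies of the opponents.
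It enforces this relation at discount factor $\delta$ if $\langle B\rangle_\delta=0$ against all of them.
\end{definition}

\begin{definition}[\cite{McAHau2016}]
A memory-one strategy that uses only actions in a set $A_j'\subseteq A_j$ is a \emph{ZD strategy controlling $B$} if, for some bounded measurable $\psi$ on $A_j'$, its next action $x_+$ satisfies
\begin{align}
 \E\left[\psi(x_+)\mid x,\bm y\right]-\psi(x)=B(x,\bm y)\qquad(x\in A_j',\ \bm y\in A_{-j}).
 \label{eq:ZD}
\end{align}
\end{definition}

Summing Eq.~(\ref{eq:ZD}) over time shows that a ZD strategy enforces $\langle B\rangle=0$ without discounting.
McAvoy and Hauert \cite{McAHau2016} built one from any two actions with $B(\overline x,\cdot)\geq0\geq B(\underline x,\cdot)$.
In finite games such actions are also necessary \cite{Ued2022b}, and the authors of \cite{UYI2025} expected the same for infinite action sets.
The following theorem settles this.

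\begin{theorem}
\label{thm:general}
A ZD strategy controlling $B$ exists if and only if
\begin{align}
 \inf_{x}\sup_{\bm y}B(x,\bm y)\leq0\leq\sup_{x}\inf_{\bm y}B(x,\bm y).
 \label{eq:criterion}
\end{align}
In that case countably many actions suffice.
If moreover $A_j$ is compact and $B$ is continuous in $x$, at most two actions are needed.
There are games in which Eq.~(\ref{eq:criterion}) holds but every ZD strategy controlling $B$ uses infinitely many actions.
\end{theorem}

The proof is in Section~\ref{subsec:general}.
The example for the last assertion is the linear model with outputs restricted to rational numbers.

\section{Theoretical results}
\label{sec:results}
We return to the market of Section~\ref{sec:model}.
For $\chi\in\mathbb R$, let
\begin{align}
 G(x,\bm y):=s_j-\chi s_\av=m(x+Y)\left(x-\frac{\chi Y}{n}\right).
\end{align}
A nontrivial linear relation between $\langle s_j\rangle$ and $\langle s_\av\rangle$ either fixes $\langle s_\av\rangle$ or has the form $\langle G\rangle=\gamma$.
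The baseline $\kappa$ of \cite{UYI2025} corresponds to $\gamma=(1-\chi)\kappa$.
The fair relation is the case $\chi=1$, $\gamma=0$.
For $\chi\geq0$ we write
\begin{align}
 w:=\frac{\chi D}{n+\chi},
\end{align}
which is the competitive output $D/N$ when $\chi=1$.

\subsection{Relations enforceable by arbitrary strategies}
Put
\begin{align}
 \underline\gamma:=-cM+cM'\max\{\chi,0\},\qquad \overline\gamma:=-cM'\max\{-\chi,0\}.
\end{align}

\begin{theorem}
\label{thm:class}
Consider the game without discounting, and allow firm $j$ any strategy.
\begin{enumerate}
\item[(i)] The relation $\langle G\rangle=\gamma$ can be enforced if and only if $\underline\gamma\leq\gamma\leq\overline\gamma$.
This requires $|\chi|\leq M/M'$.
\item[(ii)] No strategy fixes $\langle s_\av\rangle$.
\item[(iii)] For real weights $\lambda_k$, the relation $\langle s_j-\sum_{k\neq j}\lambda_ks_k\rangle=0$ can be enforced if and only if all $\lambda_k$ equal $\chi/n$ for some $\chi\in[0,M/M']$.
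\end{enumerate}
\end{theorem}

The proof is in Section~\ref{subsec:class}.
In the linear model, parts (i) and (ii) give the parameter ranges of Theorems 1--4 of \cite{UYI2025}, so neither more outputs nor longer memory enlarges them.
The absence of extortion ($\chi>1$) in that model comes from equal capacities: extortion is possible exactly when $M>M'$.
Part (iii) shows that a proportional relation cannot single out one opponent.

\subsection{Discounting}
For $|\chi|\leq M/M'$, define $\Delta:=\overline\gamma-\underline\gamma=c(M-|\chi|M')$ and
\begin{align}
 \Omega:=\begin{cases}\max\{c\chi M',\,w\,m(w)\}&(\chi\geq0),\\ |\chi|\,(cM'+\Pi^*/n)&(\chi<0),\end{cases}
 \qquad \delta^*:=\frac{\Omega}{\Omega+\Delta}.
\end{align}
Let $X_0$ be the least zero of $P$.

\begin{theorem}
\label{thm:discount}
Let $0<\delta<1$ and $|\chi|\leq M/M'$, and allow firm $j$ any strategy.
\begin{enumerate}
\item[(i)] No relation $\langle G\rangle=\gamma$ with $\gamma\notin[\underline\gamma,\overline\gamma]$ can be enforced at $\delta$.
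All those with $\gamma\in[\underline\gamma,\overline\gamma]$ can be enforced if and only if $\delta\geq\delta^*$.
\item[(ii)] If $c\chi M'>P(0)X_0$, then $\delta^*=\chi M'/M$, and for $\delta<\delta^*$ no value of $\gamma$ can be enforced.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{subsec:discount}.
Thus, for a given slope $0<\chi\leq1$ and sufficiently large equal capacities, some relation of that slope is enforceable exactly when $\delta\geq\chi$.
When $M=M'$, the fair relation has $\delta^*=1$ and cannot be enforced exactly at any $\delta<1$.

\subsection{Strategies sustaining collusion}
Additional outputs do not give additional relations.
They do change which payoffs satisfying a relation can be reached.

\begin{proposition}
\label{prop:ceiling}
In the linear model, suppose that firm $j$ enforces the fair relation without discounting and uses only two outputs.
Then $s_\av\leq(1-1/N)\,\Pi^*/N$ in every round.
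\end{proposition}

The proof is in Section~\ref{subsec:ceiling}.
The bound is $bD^2/16$ for $N=2$ and $bD^2/18$ for $N=3$, whereas the Cournot--Nash payoffs are $bD^2/9$ and $bD^2/16$.

We now construct a strategy without this loss.
Fix $0<\chi\leq M/M'$, and put
\begin{align}
 \nu:=\frac n\chi,\qquad \beta:=1+\frac1\nu,\qquad q:=\frac{X^*}{n+\chi},\qquad \pi:=\frac{\Pi^*}{n+\chi}.
\end{align}
Then $D=(1+\nu)w$, $\chi q<w$ and $nq<\nu w$.
In the \emph{collusive outcome}, firm $j$ produces $\chi q$ and the opponents produce $\bm q:=(q,\dots,q)$.
Total output is then $X^*$, each opponent earns $\pi$, and firm $j$ earns $\chi\pi$.

When $Y<\nu w$, the function $G$ vanishes at two outputs of firm $j$.
One is $Y/\nu<w$, which keeps its market share.
The other is $D-Y>w$, which brings the price down to cost.
We choose a function $\psi$ that takes the same value at both.
Call an output \emph{low} if $x<w$ and \emph{high} if $x\geq w$, and define its \emph{level} by
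\begin{align}
 r(x):=\begin{cases}\nu(w-x)&(x\text{ low}),\\ x-w&(x\text{ high}).\end{cases}
\end{align}
Both zeros of $G$ have level $\nu w-Y$.
With $\psi$ proportional to $r^2$, Eq.~(\ref{eq:ZD}) can be met by prescribing only the next level.
The choice between the low and the high output of that level remains free, and we use it to provide incentives.

Let $L:=bM+P(0)$, and set
\begin{gather}
 \eta:=\min\left\{\frac{\min\{\nu^{-1},\nu^3\}}{b},\ \frac{(M-D)(M-w)}{LM}\right\},\qquad
 \alpha:=\max\left\{\frac1q,\ \frac{b\beta}{m(X^*)}\right\},
 \label{eq:parameters}\\
 d(\bm y):=\sum_{k\neq j}|y_k-q|,\qquad
 h(\bm y):=\begin{cases}e^{-\alpha d(\bm y)}&(Y<\nu w),\\0&(Y\geq\nu w).\end{cases}
\end{gather}

\begin{definition}
For $0<\varepsilon<1$, the strategy $\sigma_\varepsilon$ starts with the output $\chi q$.
After a round with outputs $(x,\bm y)$, it computes
\begin{align}
 r_+:=\sqrt{r(x)^2+\eta\,G(x,\bm y)} .
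 \label{eq:update}
\end{align}
It then produces $w-r_+/\nu$ with probability $p$ and $w+r_+$ with probability $1-p$, where
\begin{align}
 p:=\begin{cases}h(\bm y)&(x\text{ low and }0<r_+\leq\nu w),\\ \varepsilon h(\bm y)&(x\text{ high and }0<r_+\leq\nu w),\\0&(\text{otherwise}).\end{cases}
 \label{eq:switch}
\end{align}
\end{definition}

\begin{theorem}[Main theorem]
\label{thm:main}
Consider any market of Section~\ref{sec:model}, with any $N\geq2$, and let $0<\chi\leq M/M'$.
There are constants $\varepsilon\in(0,1)$ and $\rho,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] The strategy $\sigma_\varepsilon$ is a well-defined memory-one ZD strategy controlling $s_j-\chi s_\av$.
On every play and for every $T$,
\begin{align}
 \left|\sum_{t=1}^TG(x_t,\bm y_t)\right|\leq C .
 \label{eq:pathwise}
\end{align}
\item[(ii)] If the opponents always produce $\bm q$, the collusive outcome occurs in every round.
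\item[(iii)] Let a nonempty set $K$ of opponents use any joint strategy, while the remaining opponents always produce $q$.
Then
\begin{align}
 \sum_{k\in K}\langle s_k\rangle_T&\leq|K|\pi-\rho\langle d\rangle_T+\frac CT&&(T\geq1),
 \label{eq:coalitionT}\\
 \sum_{k\in K}\langle s_k\rangle_\delta&\leq|K|\pi-\rho\langle d\rangle_\delta&&(1-\varepsilon\leq\delta<1).
 \label{eq:coalitiondelta}
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Sections~\ref{subsec:levels} and \ref{subsec:main}.
By Theorem~\ref{thm:class}, the theorem covers every enforceable proportional relation of positive slope.
It includes the fair relation of \cite{UYI2025}.
Part (iii) says that collusion is a strong equilibrium among the opponents, even if deviators can share their profits.
A deviating coalition loses at least in proportion to its average distance from $\bm q$.

By summation by parts, Eq.~(\ref{eq:pathwise}) gives $|\langle G\rangle_\delta|\leq C(1-\delta)$.
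Under discounting, therefore, the relation holds up to an error of order $1-\delta$, while the incentive constraint (\ref{eq:coalitiondelta}) has no error term.

\section{Results for adaptive opponents}
\label{sec:adaptive}
Theorem~\ref{thm:main} shows that the opponents have no reason to leave the collusive outcome.
We next ask whether they find it when they act independently.
Like the evolutionary player of \cite{PreDys2012}, our opponents judge a policy by its long-run payoff.
Their policies are constant outputs.

\begin{theorem}
\label{thm:learning}
In the setting of Theorem~\ref{thm:main}, let firm $j$ use $\sigma_\varepsilon$ and let the opponents repeat a profile $\bm y$.
Then $U_k(\bm y):=\lim_{T\to\infty}\langle s_k\rangle_T$ exists and does not depend on the initial output of firm $j$.
The game among the opponents with payoffs $U_k$ has the following properties.
\begin{enumerate}
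\item[(i)] Two rounds of elimination of strictly dominated outputs leave only $\bm q$.
In particular, $\bm q$ is the unique Nash equilibrium, pure or mixed.
\item[(ii)] Restrict each opponent to a finite grid of outputs containing $q$.
Every sequence of strictly profitable unilateral changes is finite.
At every profile other than $\bm q$, some opponent gains strictly by moving to an adjacent grid point.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{subsec:learning}.
By part (ii), opponents who keep making profitable changes reach the monopoly outcome from every starting point and in every order of moves.
They need to know nothing beyond their own long-run profits.

\section{Discussion}
\label{sec:discussion}
A fair ZD strategy fixes only the relation between the firm's payoff and an average, but this does not prevent it from disciplining each opponent.
Equation~(\ref{eq:ZD}) leaves enough freedom to do so for any number of firms.
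With equal capacities, the fair strategy is also a best reply to itself in the undiscounted game.
Indeed, if all firms use it, each earns $\Pi^*/N$.
If one deviates, each of the others still earns the industry average in the long run, so the deviator does too, and that average is at most $\Pi^*/N$.

The adaptive opponents of Theorem~\ref{thm:learning} differ from those simulated in \cite{UYI2025}, which revise memory-one strategies by comparing one-shot payoffs.
We make no claim about that algorithm.
For $N\geq3$, some restriction on the opponents is unavoidable in a uniqueness statement.
Suppose that they all produce nothing until one of them produces a positive amount, and produce $M'$ from then on.
This is a Nash equilibrium among them in the undiscounted game, whatever firm $j$ does.

Some questions remain.
Theorem~\ref{thm:discount} does not say which interior values of $\gamma$ are enforceable for $\delta<\delta^*$ when the hypothesis of its part (ii) fails.
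The construction of $\sigma_\varepsilon$ uses the common marginal cost, the large capacities and the observation of outputs.
It would be interesting to know what survives when only a noisy price is observed.

\section{Methods}
\label{sec:methods}

\subsection{Proof of Theorem \ref{thm:general}}
\label{subsec:general}
Equation~(\ref{eq:ZD}) implies
\begin{align}
 \inf\psi-\psi(x)\leq B(x,\bm y)\leq\sup\psi-\psi(x)\qquad(x\in A_j').
 \label{eq:necessary}
\end{align}
Letting $\psi(x)$ approach $\sup\psi$ and $\inf\psi$ gives Eq.~(\ref{eq:criterion}).

Conversely, assume Eq.~(\ref{eq:criterion}) and take $W>\sup|B|$.
The functions
\begin{align*}
 e_+(x):=\max\{0,\sup_{\bm y}B(x,\bm y)\},\qquad e_-(x):=\max\{0,-\inf_{\bm y}B(x,\bm y)\}
\end{align*}
both have infimum zero.
If they vanish at a common action, repeating that action is a ZD strategy.
Otherwise, choose sequences with $e_+(\underline x_i)\to0$ and $e_-(\overline x_i)\to0$.
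Take each sequence constant if the corresponding infimum is attained, and with distinct terms if it is not.
After passing to subsequences, the two sequences have no term in common.
Let $A_j'$ be the set of their terms, and put
\begin{align*}
 \psi(\underline x_i):=3W-2e_+(\underline x_i),\qquad\psi(\overline x_i):=-3W+2e_-(\overline x_i).
\end{align*}
The set $I:=\bigcup_i[\psi(\overline x_i),\psi(\underline x_i)]$ contains $(-3W,3W)$.
It also contains $3W$ if some $e_+(\underline x_i)$ is zero.
Hence
\begin{align*}
 \psi(\underline x_i)+B(\underline x_i,\bm y)\in[0,\,3W-e_+(\underline x_i)]\subseteq I,
\end{align*}
and symmetrically $\psi(\overline x_i)+B(\overline x_i,\bm y)\in I$.
After $(x,\bm y)$, take the least $i$ whose interval contains $\psi(x)+B(x,\bm y)$, and mix $\overline x_i$ and $\underline x_i$ so that $\psi$ has this mean.
This rule is measurable and satisfies Eq.~(\ref{eq:ZD}).

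If $A_j$ is compact and $B$ is continuous in $x$, then $e_\pm$ are lower semicontinuous and attain their infima.
Both sequences are then constant.

For the last assertion, take the linear model with $M$ rational and $D$ irrational, and allow only rational outputs.
Let $B=m(x+Y)(x-Y/n)$ and $w=D/N$.
For real outputs, $B(w,\bm y)\geq0$, because both factors have the sign of $nw-Y$.
Since $B$ is Lipschitz, rational approximations of $w$ give the right inequality of Eq.~(\ref{eq:criterion}).
The output $M$ gives the left one.
A rational $x$ differs from $w$, so $B=m(x+D-w)(x-w)<0$ at $Y=nw$, and $B<0$ at nearby rational profiles too.
If $A_j'$ were finite, a minimizer of $\psi$ would therefore violate Eq.~(\ref{eq:necessary}).
\qed

\subsection{Proof of Theorem \ref{thm:class}}
\label{subsec:class}
Let $\underline x:=M$.
Let $\overline x:=w$ if $\chi>0$, and $\overline x:=0$ if $\chi\leq0$.
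These outputs, and the test profiles below, generalize those used in \cite{UYI2025}.
They form saddle points of $G$, which is why they constrain all strategies.

\begin{lemma}
\label{lem:saddle}
There are profiles $\overline{\bm y}$ and $\underline{\bm y}$ such that, for all $x$ and $\bm y$,
\begin{align}
 G(\overline x,\bm y)\geq\overline\gamma\geq G(x,\overline{\bm y}),\qquad
 G(\underline x,\bm y)\leq\underline\gamma\leq G(x,\underline{\bm y}).
\end{align}
Moreover, $G(x,\overline{\bm y})<\overline\gamma$ for $x\neq\overline x$, and $G(x,\underline{\bm y})>\underline\gamma$ for $x\neq\underline x$.
\end{lemma}

\begin{proof}
We have $G(M,\bm y)=-c(M-\chi Y/n)\leq\underline\gamma$.
At the profile $\bm f:=(M',\dots,M')$ we have $G(x,\bm f)=-c(x-\chi M')$.
For $\chi\geq0$, take $\underline{\bm y}=\bm f$.
For $\chi<0$, take $\underline{\bm y}=\bm0$, where $G=xm(x)\geq-cx$.

For $\chi\leq0$, we have $G(0,\bm y)=|\chi|m(Y)Y/n\geq-c|\chi|M'=\overline\gamma$, and we take $\overline{\bm y}=\bm f$.
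For $\chi>0$, both factors of $G(w,\bm y)$ have the sign of $D-w-Y$, so $G(w,\bm y)\geq0=\overline\gamma$.
In this case let $\overline{\bm y}$ have total $D-w$.
Then $G(x,\overline{\bm y})=m(x+D-w)(x-w)$, which is negative unless $x=w$.
\end{proof}

(i) If the opponents repeat $\overline{\bm y}$, then $G\leq\overline\gamma$ in every round.
If they repeat $\underline{\bm y}$, then $G\geq\underline\gamma$ in every round.
This proves necessity.
For sufficiency, apply Theorem~\ref{thm:general} to $B=G-\gamma$.

(ii) For every $x$, we have $s_\av=0$ at $\bm y=\bm0$ and $s_\av=-cM'$ at $\bm y=\bm f$.

(iii) Equal weights are covered by (i).
Suppose that the weights are unequal, and put $B=m(x+Y)(x-\sum_k\lambda_ky_k)$.
If some $\lambda_k<0$, let opponent $k$ produce $M'$ and the others nothing.
Then $B\leq-c|\lambda_k|M'<0$ in every round.

Otherwise $0\leq\lambda_l<\lambda_k$ for some $k,l$.
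Put $z:=\lambda_kD/(1+\lambda_k)$, so that $\lambda_k(D-z)=z$.
Let $\bm y$ be the profile in which only $k$ is active, with output $D-z$.
Then $B(x,\bm y)=m(x+D-z)(x-z)\leq0$, with equality only at $x=z$.
Let $\bm y'$ be the profile in which only $l$ is active, with output slightly above $D-z$.
At $(z,\bm y')$ the margin is negative and $z-\lambda_ly_l'>0$.
So $B(\cdot,\bm y')<0$ on a neighborhood of $z$, while $B(\cdot,\bm y)$ is bounded away from zero outside it.
For small $\tau>0$, the function $(1-\tau)B(\cdot,\bm y)+\tau B(\cdot,\bm y')$ therefore has a negative maximum on $[0,M]$.
If the opponents draw from this mixture independently in each round, $\langle B\rangle_T$ never exceeds that maximum.
\qed

\subsection{Proof of Theorem \ref{thm:discount}}
\label{subsec:discount}
We first check that
\begin{align}
 \Omega=\max\left\{\max_{\bm y}G(\overline x,\bm y)-\overline\gamma,\ \ \underline\gamma-\min_{\bm y}G(\underline x,\bm y)\right\}.
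 \label{eq:Omega}
\end{align}
The second entry is $c|\chi|M'$.
For $\chi\leq0$, the first is $|\chi|(\Pi^*/n+cM')$.
For $\chi>0$ and $Y\leq D-w$, both factors of $G(w,\bm y)$ are nonnegative and non-increasing in $Y$, so the maximum over this range is $wm(w)$.
For $\chi>0$ and $Y\geq D-w$, we have $G(w,\bm y)\leq c\chi M'$.
This proves Eq.~(\ref{eq:Omega}).

(i) Repetition of $\overline{\bm y}$ or $\underline{\bm y}$ excludes $\gamma\notin[\underline\gamma,\overline\gamma]$.
The condition $\delta\geq\delta^*$ is equivalent to $(1-\delta)\Omega\leq\delta\Delta$.
Assume that it holds.
We use the two-point construction of \cite{McAHau2016,DimMcA2025}.
Put $v(\overline x):=\overline\gamma$ and $v(\underline x):=\underline\gamma$.
By Lemma~\ref{lem:saddle} and Eq.~(\ref{eq:Omega}),
\begin{align*}
 \frac{v(x)-(1-\delta)G(x,\bm y)}{\delta}\in[\underline\gamma,\overline\gamma]\qquad(x\in\{\overline x,\underline x\}).
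\end{align*}
Choose the next output from $\{\overline x,\underline x\}$ so that $v$ has this mean, and start with $\E v(x_1)=\gamma$.
Then $(1-\delta)\E G(x_t,\bm y_t)=\E v(x_t)-\delta\E v(x_{t+1})$, and summation gives $\langle G\rangle_\delta=\gamma$.

Conversely, let a strategy enforce $\overline\gamma$.
Testing it against repetition of $\overline{\bm y}$ shows that $x_1=\overline x$ almost surely.
Now let the opponents play any $\bm y$ once and $\underline{\bm y}$ afterwards.
This gives $\overline\gamma\geq(1-\delta)G(\overline x,\bm y)+\delta\underline\gamma$, that is,
\begin{align*}
 (1-\delta)\left(G(\overline x,\bm y)-\overline\gamma\right)\leq\delta\Delta .
\end{align*}
Symmetrically, enforcing $\underline\gamma$ requires $(1-\delta)(\underline\gamma-G(\underline x,\bm y))\leq\delta\Delta$ for all $\bm y$.
By Eq.~(\ref{eq:Omega}), the two conditions together give $\delta\geq\delta^*$.

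(ii) Here $\chi>0$ and $wm(w)\leq P(0)X_0<c\chi M'$.
Hence $\Omega=c\chi M'$ and $\delta^*=\chi M'/M$.
Let a strategy enforce some $\gamma$.
Let $x_t$ be its output in round $t$ against repetition of $\bm f$, and put $z:=\sup_t\E x_t$.
Compare repetition of $\bm f$ with the sequence that plays $\bm f$ before round $t$, plays $\bm0$ in round $t$, and plays $\overline{\bm y}$ afterwards.
Both give the value $\gamma$, and they agree before round $t$.
Their normalized expected values from round $t$ on are therefore equal.
The first is at least $c\chi M'-cz$, and the second is at most $(1-\delta)\E[x_tm(x_t)]$.
Thus
\begin{align*}
 c\chi M'\leq\E\left[(1-\delta)x_tP(x_t)+\delta cx_t\right]+c\,(z-\E x_t).
\end{align*}
The last term can be made arbitrarily small by the choice of $t$.
By compactness, some $x\in[0,M]$ satisfies $c\chi M'\leq(1-\delta)xP(x)+\delta cx$.
If $x\leq X_0$, the right-hand side is at most $P(0)X_0$, contrary to the hypothesis.
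So $P(x)=0$, and $\chi M'\leq\delta M$.
\qed

\subsection{Proof of Proposition \ref{prop:ceiling}}
\label{subsec:ceiling}
Here $\underline\gamma=\overline\gamma=0$.
If $w$ were not one of the two outputs, Lemma~\ref{lem:saddle} would keep $G$ below a negative constant against $\overline{\bm y}$.
The profile $\underline{\bm y}$ shows in the same way that the other output is $M$.
At $x=M$ we have $s_\av\leq0$.
At $x=w=D/N$ we have
\begin{align*}
 s_\av=\frac{m(w+Y)Y}{n}\leq\frac{b(D-w)^2}{4n}=\frac nN\cdot\frac{\Pi^*}{N}.\tag*{\qed}
\end{align*}

\subsection{Dynamics of the level}
\label{subsec:levels}
From now on $0<\chi\leq M/M'$.
Thus $G=m(x+Y)(x-Y/\nu)$ and $0\leq Y/\nu\leq M$.
We abbreviate $m=m(x+Y)$ and $r=r(x)$, and put $u:=x-w$ and $\xi:=x+Y-D$.
Since $D=(1+\nu)w$,
\begin{align}
 Y=\nu w+\xi-u,\qquad G=\beta um-\frac{m\xi}{\nu}.
 \label{eq:identity}
\end{align}

\begin{lemma}
\label{lem:feasible}
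For all $(x,\bm y)$, we have $0\leq r^2+\eta G\leq(M-w)^2$.
If $x$ is high, then
\begin{align}
 r_+\geq r+\frac{\eta\beta}{2}\,m .
 \label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Equations~(\ref{eq:margin}) and (\ref{eq:identity}) give $G\geq\beta um+m^2/(b\nu)$.
Consequently
\begin{align}
 u^2+\eta'G\geq\left(u+\frac{\eta'\beta}{2}m\right)^2\qquad\text{whenever}\quad0<\eta'\leq\frac{4}{b\nu\beta^2}.
 \label{eq:square}
\end{align}
We have $4/(\nu\beta^2)=4\nu/(1+\nu)^2\geq\min\{\nu,\nu^{-1}\}$.
By Eq.~(\ref{eq:parameters}), both $\eta'=\eta$ and $\eta'=\eta/\nu^2$ are therefore allowed.
If $x$ is high, then $r=u$, and the choice $\eta'=\eta$ gives the lower bound and Eq.~(\ref{eq:drift}).
If $x$ is low, then $r^2+\eta G=\nu^2(u^2+\eta G/\nu^2)\geq0$.

The function $G$ is Lipschitz in $x$ with constant $L$, and $G(M,\bm y)=-c(M-Y/\nu)\leq0$.
Hence $G\leq L(M-x)$.
If $x$ is high, then
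\begin{align*}
 (M-w)^2-r^2\geq(M-x)(M-w)\geq\eta L(M-x).
\end{align*}
If $x$ is low, then $r\leq\nu w=D-w$, and $(M-w)^2-r^2\geq(M-D)(M-w)\geq\eta LM$.
This gives the upper bound in both cases.
\end{proof}

\begin{lemma}
\label{lem:converge}
Fix $\bm y$ and put $r_*:=r(Y/\nu)$.
If $Y<\nu w$ or $x$ is high, then $r_+$ lies in the closed interval between $r$ and $r_*$.
If the opponents repeat $\bm y$, then $r(x_t)\to r_*$ on every play and from every initial output.
\end{lemma}

\begin{proof}
We have $r_*=\nu w-Y>0$ if $Y<\nu w$, and $r_*=Y/\nu-w$ otherwise.
Substitution gives
\begin{align}
 G=\begin{cases}
 m(D-r_*-r/\nu)\,(r_*-r)/\nu&(Y<\nu w,\ x\text{ low}),\\
 m(D+r-r_*)\,(r+r_*/\nu)&(Y<\nu w,\ x\text{ high}),\\
 m(D+r+\nu r_*)\,(r-r_*)&(Y\geq\nu w,\ x\text{ high}).
 \end{cases}
 \label{eq:cases}
\end{align}
Each expression is continuous in $r$, has the sign of $r_*-r$, and vanishes only at $r=r_*$.
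For the first expression this holds on the closed interval $0\leq r\leq\nu w$.
From $|m(X)|\leq b|X-D|$ we get, in all three cases,
\begin{align*}
 \eta|G|\leq\eta b\max\{\nu,\nu^{-2}\}\,|r^2-r_*^2|\leq|r^2-r_*^2| .
\end{align*}
So $r_+^2=r^2+\eta G$ lies between $r^2$ and $r_*^2$.

Let the opponents repeat $\bm y$.
If $Y\geq\nu w$, then $h(\bm y)=0$, and all outputs after the first are high.
In every case, then, Eq.~(\ref{eq:cases}) applies from round two on.
The levels are monotone from that round and converge, so $G(x_t,\bm y)\to0$ by Eq.~(\ref{eq:update}).
One of the expressions in Eq.~(\ref{eq:cases}) applies infinitely often and must vanish at the limit.
Hence the limit is $r_*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:main}
By Lemma~\ref{lem:feasible} and Eq.~(\ref{eq:switch}), the next output $x_+$ lies in $[0,M]$ and has level $r_+$.
With $\psi:=r^2/\eta$, we have $\psi(x_+)-\psi(x)=G(x,\bm y)$ for either outcome of the lottery.
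This proves (i) for any $C\geq(M-w)^2/\eta$.

Put $r_q:=r(\chi q)=\nu w-nq\in(0,\nu w)$.
At $(\chi q,\bm q)$ we have $G=0$ and $h=1$, so the next output is again $\chi q$.
This proves (ii).

For (iii), fix $K$ and consider only profiles with $y_l=q$ for $l\notin K$.
The coalition earns $R:=m\cdot(Y-\theta)$ in one round, where $\theta:=(n-|K|)q<\nu w$.
The constants $C_1,\dots,C_5$ below do not depend on $\varepsilon$.
There are finitely many coalitions, so we can choose them independent of $K$ as well.

\paragraph{Step 1: high outputs.}
Let $x$ be high, so that $u=r$.
Equation~(\ref{eq:identity}) gives $rm=G/\beta+m\xi/(1+\nu)$, and hence
\begin{align*}
 R=(\nu w-\theta)m-rm+m\xi=(\nu w-\theta)m-\frac G\beta+\frac{m\xi}{\beta}.
\end{align*}
Now use $m\xi\leq0$, Eq.~(\ref{eq:drift}), $\nu w-\theta>0$ and $G=(r_+^2-r^2)/\eta$.
We obtain
\begin{align}
 R\leq\varphi(r_+)-\varphi(r),\qquad\varphi(r):=\frac{2(\nu w-\theta)r-r^2}{\eta\beta}.
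 \label{eq:high}
\end{align}
Thus the coalition's total profit over a run of high outputs is bounded above, however long the run is.

\paragraph{Step 2: low outputs.}
Let $V(r):=\max\{0,r^2-r_q^2\}$ and $C_1:=nqb/(\eta\,m(X^*))$.
We claim that there is a constant $C_2>0$ such that, for low $x$,
\begin{align}
 R-|K|\pi\leq C_1\left(V(r)-V(r_+)\right)+C_2\,d(\bm y).
 \label{eq:low}
\end{align}
First let $\bm y=\bm q$.
Then $R=|K|q\,m(x+nq)$, and Lemma~\ref{lem:converge} applies with $r_*=r_q$.
If $x\geq\chi q$, then $R\leq|K|\pi$ and $V(r)=V(r_+)=0$.
If $x<\chi q$, then $r\geq r_+\geq r_q$, and
\begin{align*}
 V(r)-V(r_+)=-\eta G\geq\eta\,m(X^*)(\chi q-x),\qquad R-|K|\pi\leq nqb\,(\chi q-x).
\end{align*}
So Eq.~(\ref{eq:low}) holds at $\bm q$.
Both $R$ and $V(r_+)=\max\{0,r^2+\eta G-r_q^2\}$ are Lipschitz functions of $Y$, uniformly in $x$.
Since $|Y-nq|\leq d(\bm y)$, the claim follows.

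\paragraph{Step 3: a one-round inequality.}
Let $H:=1-p$ be the probability that the next output is high.
Whatever $x$ is, $H\geq1-h(\bm y)\geq1-e^{-\alpha d(\bm y)}$.
Since $0\leq d\leq nM'$, concavity gives
\begin{align}
 d(\bm y)\leq C_3H,\qquad C_3:=\frac{nM'}{1-e^{-\alpha nM'}}.
 \label{eq:detect}
\end{align}
Define
\begin{align*}
 J(x):=\begin{cases}C_1V(r(x))&(x\text{ low}),\\-\varphi(r(x))-C_4&(x\text{ high}),\end{cases}
\end{align*}
where $C_4$ is so large that $J\leq-C_2C_3-\pi/2$ at all high outputs.
Let $C_5$ be a bound for $|J|$, and set $\varepsilon:=\pi/(4C_5)$.
Since $C_5\geq\pi/2$, we have $\varepsilon\leq1/2$.
We claim that, for every $x$,
\begin{align}
 R-|K|\pi+\frac\pi2H\leq J(x)-\E\left[J(x_+)\mid x,\bm y\right].
 \label{eq:key}
\end{align}

Suppose that $x$ is low.
Since $V\geq0$,
\begin{align*}
 \E[J(x_+)\mid x,\bm y]\leq C_1V(r_+)-\left(C_2C_3+\frac\pi2\right)H .
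\end{align*}
Equations~(\ref{eq:low}) and (\ref{eq:detect}) now give Eq.~(\ref{eq:key}).

Suppose that $x$ is high.
The next output is low with probability at most $\varepsilon$, so
\begin{align*}
 \E[J(x_+)\mid x,\bm y]\leq J(w+r_+)+2\varepsilon C_5=J(w+r_+)+\frac\pi2 .
\end{align*}
By Eq.~(\ref{eq:high}), $J(x)-J(w+r_+)\geq R$.
The right-hand side of Eq.~(\ref{eq:key}) is therefore at least $R-\pi/2$.
The left-hand side is at most $R-\pi/2$, because $|K|\geq1$ and $H\leq1$.

\paragraph{Step 4: summation.}
Put $\rho:=\pi/(4C_3)$ and $C:=\max\{2C_5,(M-w)^2/\eta\}$.
Given the history up to round $t$, the law of $x_{t+1}$ depends only on $(x_t,\bm y_t)$.
We may therefore take expectations in Eq.~(\ref{eq:key}) under any strategy of the coalition.
Summing over $t\leq T$ and using Eq.~(\ref{eq:detect}) gives Eq.~(\ref{eq:coalitionT}).

Since $J\geq0$ at low outputs, $\E[J(x_+)\mid x,\bm y]\geq-C_5H$.
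For $1-\delta\leq\varepsilon$, Eqs.~(\ref{eq:detect}) and (\ref{eq:key}) thus imply
\begin{align*}
 R-|K|\pi+\rho\,d(\bm y)\leq R-|K|\pi+\frac\pi4H\leq J(x)-\delta\,\E[J(x_+)\mid x,\bm y].
\end{align*}
Multiply the inequality for round $t$ by $(1-\delta)\delta^{t-1}$, take expectations and sum.
The right-hand side telescopes to $(1-\delta)J(\chi q)=0$, which gives Eq.~(\ref{eq:coalitiondelta}).
\qed

\subsection{Proof of Theorem \ref{thm:learning}}
\label{subsec:learning}
\paragraph{Long-run payoffs.}
We show that $U_k(\bm y)=y_k\,\mu(\bm y)$, where, with $h=h(\bm y)$,
\begin{align}
 \mu(\bm y):=\begin{cases}m(\beta Y)\cdot h\cdot\dfrac{\varepsilon}{1-(1-\varepsilon)h}&(Y<\nu w),\\[2mm] m(\beta Y)&(Y\geq\nu w).\end{cases}
 \label{eq:mu}
\end{align}
Note that $\beta\nu w=D$, so $\mu>0$ exactly when $Y<\nu w$.

The case $Y=0$ is trivial.
If $Y\geq\nu w$, the outputs are high from round two on and tend to $Y/\nu$ by Lemma~\ref{lem:converge}.
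The margin then tends to $m(\beta Y)$.

Let $0<Y<\nu w$, so that $r_*\in(0,\nu w)$.
By Lemma~\ref{lem:converge}, the level enters $(0,\nu w)$ after finitely many rounds and stays there.
From that time, the label low or high is a two-state Markov chain.
It moves to low with probability $h$ from low, and with probability $\varepsilon h>0$ from high.
The fraction of low rounds therefore tends almost surely to $\varepsilon h/(1-h+\varepsilon h)$.
Low outputs tend to $Y/\nu$, where the margin is $m(\beta Y)$.
High outputs tend to $D-Y$, where the margin is zero.
Bounded convergence gives Eq.~(\ref{eq:mu}).

\paragraph{Monotonicity.}
We prove two facts.
\begin{enumerate}
\item[(a)] For any outputs of the other opponents, $U_k$ is strictly decreasing in $y_k$ on $[q,M']$.
\item[(b)] If each other opponent produces at most $q$, then $U_k$ is strictly increasing in $y_k$ on $[0,q]$.
\end{enumerate}
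The last factor in the first line of Eq.~(\ref{eq:mu}) is positive and increasing in $h$.

For (a), first consider the range $Y<\nu w$.
There $y_kh$ is a positive multiple of $y_ke^{-\alpha y_k}$, which is strictly decreasing because $\alpha\geq1/q$.
The remaining factors are positive and non-increasing.
In the range $Y\geq\nu w$, the margin $m(\beta Y)$ is non-increasing, and it is negative for $Y>\nu w$.
So $y_km(\beta Y)$ is strictly decreasing there.
Finally, $U_k$ is positive in the first range and nonpositive in the second.

For (b), we have $\beta Y\leq\beta nq=X^*$, so $m(\beta Y)\geq m(X^*)>0$.
Hence $\log m(\beta Y)$ is Lipschitz in $y_k$ with constant $b\beta/m(X^*)\leq\alpha$.
Since $\log h$ increases at rate $\alpha$, the product $m(\beta Y)h$ is non-decreasing.
Thus $\mu$ is positive and non-decreasing, and $y_k\mu$ is strictly increasing.

\paragraph{Part (i).}
By (a), the output $q$ strictly dominates every larger output.
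Once those are removed, it strictly dominates every smaller output by (b).

\paragraph{Part (ii).}
Let $\bm y\neq\bm q$.
If some $y_k>q$, opponent $k$ gains by one step down, by (a).
Otherwise all outputs are at most $q$ and some $y_k<q$, and that opponent gains by one step up, by (b).

It remains to exclude a cycle of strictly profitable changes.
We use the ordinal potential of Monderer and Shapley for Cournot games \cite{MonSha1996}, treating zero outputs separately.
If $\mu>0$ before a profitable change, the mover has a positive payoff afterwards, so $\mu>0$ still holds.
Along a cycle, therefore, either $\mu>0$ throughout or $\mu\leq0$ throughout.
In the first case nobody moves to zero output, and in the second nobody moves away from it.
Since the cycle returns to its start, the set $S$ of opponents with positive output is constant along it, and every mover belongs to $S$.
For each $k\in S$,
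\begin{align*}
 \mu(\bm y)\prod_{l\in S}y_l=U_k(\bm y)\prod_{l\in S\setminus\{k\}}y_l .
\end{align*}
The left-hand side thus increases strictly at every step of the cycle, which is impossible.
\qed

\end{document}
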